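\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[parfill]{parskip}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\bf\LARGE Self-Tuning Learned Bloom Filter (Auto-BF):\\[4pt]
Using the Classifier without Knowing the Keys}

\vspace*{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Dai and Shrivastava showed that score-dependent hashing improves on the learned Bloom filter when the non-key mass decays geometrically with the score and the key counts increase. Later designs drop these conditions, but must be told the score distribution of the keys. We give a filter that needs neither the conditions nor that distribution. It is one bit array, with hash functions fixed before any key is seen. On every key set it matches the best partitioned learned Bloom filter, tuned in hindsight, using at most $3.2+o(1)$ extra bits per key. At equal memory, for bounded density ratios and small error rates, its false positive rate (FPR) is at most $3.49+o(1)$ times the hindsight optimum. We also prove that no bit array with fixed hash functions can achieve the factor $3.488$.
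\end{abstract}

\section{Introduction}

A Bloom filter \cite{bloom} represents a set $S$ by setting a few hashed bits for each key, and accepts a query when all of its bits are set. The bits of a key do not depend on the other keys. Keys can therefore arrive in any order, and filters built at different sites can be merged by a bitwise OR.

The learned Bloom filter (LBF) of Kraska et al.\ \cite{kraska} adds a classifier. Queries with a high score are accepted at once, and the rest go to a backup filter. Mitzenmacher \cite{mitz} analyzed this design and improved it by sandwiching. Dai and Shrivastava \cite{ada} split the scores into many groups and gave each group its own number of hash functions, as in the weighted Bloom filter \cite{bruck}. Their main theorem says that this filter, Ada-BF, has a lower FPR than the LBF under shape conditions on both score distributions.

The strongest guarantees since then come from optimizing the parameters. The partitioned learned Bloom filter (PLBF) of Vaidya et al.\ \cite{plbf} gains a factor $e^{-D}$ in FPR over a standard filter, where $D$ is the Kullback--Leibler divergence between the key and non-key scores. Sato and Matsui \cite{fast} made its construction faster. The Daisy Bloom filter of Bercea, Houen and Pagh \cite{daisy} supports insertions into one array, and uses $\log_2 e$ times the space lower bound plus $O(1)$ bits per key.

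\paragraph{Dependence on the Keys:}
These optimized filters need the key distribution before the first insertion. The PLBF reads it from the key set, and the Daisy filter receives it as input. If the keys later concentrate somewhere unexpected, the whole benefit of the classifier can be lost (Section 5.2). Ada-BF asks less about the keys, but its theorem covers only increasing key counts and compares only with the LBF.

\paragraph{Motivation:}
A group with many keys and few queries should use few hash functions. This can be arranged without counting its keys. Suppose that each hash function of a group reaches only some positions of the array, and that these ranges shrink geometrically. As keys arrive, the small ranges fill up. A hash function with a full range sets no new bits and rejects no queries, so it has in effect been removed. Each doubling of the key count removes one hash function, which is the rate prescribed by the PLBF optimum.

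Several ingredients have appeared elsewhere. Bitmaps at geometric resolutions are standard in distinct counting \cite{fm,estan}, as are virtual bitmaps drawn from a shared array \cite{yoon}. Range filters such as Rosetta \cite{rosetta} let nearby keys share bits, and Kraska et al.\ \cite{kraska} suggested using the model to make keys collide with each other. We know of no earlier guarantee of the kind proved here.

\paragraph{Our Contributions:}
We turn this idea into a filter, Auto-BF. 1) With no assumption on the shape of either distribution, its FPR is within a factor $3.49$ of the hindsight optimum, up to an explicit correction (Theorem 1). 2) Given a target FPR, it needs at most $3.2+o(1)$ more bits per key than that optimum, on every key set (Theorem 2). 3) The constant $3.49$ cannot be lowered to $3.488$ by any fixed hash functions (Theorem 3). As consequences, Auto-BF beats the LBF in the setting of \cite[Theorem 1]{ada} for every decay rate $c>1$, and it uses $O(n)$ bits on a family where Ada-BF and the PLBF, configured in advance, need $\Omega(n\log(1/\FPR))$.

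\paragraph{Notations:}
The scores are split into $g$ groups, indexed by $[g]=\{1,\dots,g\}$. A non-key query falls in group $j$ with known probability $p_j>0$. The array has $R$ bits and the capacity is $n$ keys. The set $S$ has $n_j$ keys in group $j$, and $r_j=n_j/(np_j)$ is the density ratio of that group. When $|S|=n$ we write
\[
D=\sum_j\frac{n_j}{n}\ln r_j,\qquad \Delta=\max_j\ln r_j,\qquad\text{so that } 0\le D\le\Delta .
\]
Sums weighted by $n_j$ omit the empty groups. Let $\mu=e^{-\ln^22}\approx0.6185$ and $L=(R/n)\ln^22$. Then $\mu^{R/n}=e^{-L}$ is the usual optimal FPR of a standard Bloom filter. Hash functions are fully random, and $\E[\FPR]$ is the expectation over them for a fixed $S$. For all filters we count only the bits of the arrays.

\section{Review: Ada-BF and Partitioned Learned Bloom Filter}

\paragraph{Ada-BF:}
All groups share one array, and group $j$ uses $K_j$ uniform hash functions. Theorem 1 of \cite{ada} assumes that $p_j/p_{j+1}\ge c>1$, that $n_j$ is increasing, and that $c\alpha\ge1+\lambda$ for some $\lambda>0$, where $\alpha$ is the expected fraction of ones. It concludes that Ada-BF beats the LBF when $g$ is large and at most twice the hash count of the LBF.

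\paragraph{PLBF:}
Each group has its own array. For an overall rate $F$, the best group rates are $f_j=Fr_j$, provided that these are at most one \cite{plbf}.

To compare with all such designs at once, call a filter \emph{conventional} if it consists of one or more arrays, and each group uses a prescribed number (possibly zero) of independent uniform hash functions in each array. A query is accepted when all its probes find ones. This covers the LBF, the sandwiched LBF, both versions of Ada-BF and the PLBF, with thresholds at group boundaries. It also covers weighted and Daisy filters whose hash counts are determined by the group. The next lemma restates the PLBF formula as a rigorous bound.

\paragraph{Lemma 1:}
Let a conventional filter with $R$ bits, possibly tuned to $S$, have expected FPR $f_j$ in group $j$. Then $\sum_jn_j\ln(1/f_j)\le R\ln^22$. If $|S|=n$, then $\E[\FPR]\ge e^{-D}\mu^{R/n}$.

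We call $e^{-D}\mu^{R/n}$ the \emph{hindsight optimum}.

\section{Removing the Key Distribution: Self-Tuning Learned Bloom Filter (Auto-BF)}

Fix $F\in(0,1)$ and an integer $K\ge\log_2(1/F)+18$, and let $\kappa=0.61863$. For each group $j$ and each level $i=0,\dots,K-1$, put
\[
m_{j,i}=\frac{np_j}{\kappa F\,2^i},\qquad M_{j,i}=\lceil m_{j,i}\rceil+1 .
\]
An item $x$ of group $j$ is hashed in two steps. At each level $i$, a hash function $v_i$ picks a uniform value in $[M_{j,i}]$, which gives $x$ the \emph{label} $(j,i,v_i(x))$. A further hash function $h$ maps labels uniformly to $[R]$. All these functions are independent. The positions of $x$ are
\[
h\bigl(j,i,v_i(x)\bigr),\qquad i=0,\dots,K-1 .
\]
An insertion sets these $K$ bits, and a query tests them. The labels are never stored. There are no false negatives, and the array of a union is the OR of the arrays.

\subsection{Choosing the Hyper-Parameter}

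The only real choice is $F$. Keys with a common label set a common bit, so the load on the array is the number of distinct labels. This load is controlled by
\[
W(S)=\sum_jn_j\ln\Bigl(1+\frac{3.489}{Fr_j}\Bigr).
\]

\paragraph{Lemma 2:}
Let $|S|\le n$, $\theta\in[0,1]$ and $r^*=\max\{1,r_1,\dots,r_g\}$. If
\begin{equation}\label{load}
(1-\theta)R\ln^22\ \ge\ W(S)+3K(g+\sqrt n),
\end{equation}
then Auto-BF has $\E[\FPR]\le F\,(8Fr^*)^{\theta}$.

With $\theta=0$, the lemma says when a target $F$ is met. With $\theta>0$, it says that spare room in the array lowers the FPR automatically. Hence we need not guess how good the classifier is. When only $R$ is given, we use the default values
\begin{equation}\label{default}
K=\Bigl\lceil\frac{L}{\ln2}\Bigr\rceil+18,\qquad
\xi=\frac{3K(g+\sqrt n)}{n},\qquad F=3.49\,e^{\xi-L}.
\end{equation}
Note that $\xi\to0$ as $n\to\infty$ with $g$ and $R/n$ fixed.

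\subsection{Analysis of Self-Tuning Learned Bloom Filter}

We first compare false positive rates at equal memory. Write $[z]_+=\max\{z,0\}$.

\paragraph{Theorem 1:}
Suppose that $L\ge10$ and $\xi\le1$. For every $p_1,\dots,p_g$ and every set of $n$ keys, Auto-BF with the default values \eqref{default} satisfies
\[
\E[\FPR]\ \le\ 3.49\,e^{\xi}\,\mu^{R/n}\exp\Bigl(-D\Bigl[1-\frac{\Delta+10}{L}\Bigr]_+\Bigr).
\]
In particular, its expected FPR is at most $3.49\exp\bigl(\xi+D(\Delta+10)/L\bigr)$ times that of any conventional filter with $R$ bits, even one tuned to $S$.

The last factor tends to $3.49$ when $\xi\to0$, $L\to\infty$ and $\Delta=o(\sqrt L)$. Thus one choice of hash functions obtains the full gain $e^{-D}$, up to a constant, on each such key set. No ordering of the $p_j$ or the $n_j$ is needed, and $g$ need not be large or bounded by the hash count.

When a target FPR is given, the dependence on $\Delta$ disappears as well.

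\paragraph{Theorem 2:}
Let $F\in(0,1)$, $K=\lceil\log_2(1/F)\rceil+18$ and $|S|\le n$. Let $f_1,\dots,f_g\in[0,1]$ be any rates with $\sum_jp_jf_j\le F$ that are positive on the non-empty groups. Then Auto-BF has $\E[\FPR]\le F$ whenever
\[
R\ \ge\ \frac1{\ln^22}\sum_jn_j\ln\frac1{f_j}+2.601\,n+0.597\sum_jn_jf_j+7K(g+\sqrt n).
\]
In particular, for any $R_0$, a single Auto-BF with $\lceil R_0+3.2n+7K(g+\sqrt n)\rceil$ bits meets the target on every $S$ on which some conventional filter with $R_0$ bits meets it.

The rates $f_j$ appear only in the analysis, and the filter is not given them.

\section{A Matching Lower Bound}

Could better hash functions remove the constant loss? We allow arbitrary ones. An \emph{oblivious filter} is a random map $H$ from items to subsets of $[R]$, chosen independently of $S$. It sets the bits in $\bigcup_{x\in S}H(x)$ and accepts $y$ when all bits of $H(y)$ are set. The sets $H(x)$ may have any sizes and any joint distribution. Auto-BF is oblivious, and so is every conventional filter configured in advance.

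In this section the universe is large: the queries of group $j$ follow a non-atomic distribution $Q_j$, and $H$ is measurable. Define
\[
\sigma=\sum_{m\ge2}\frac{\log_2m}{m\,2^m}=0.24943\ldots,\qquad C^*=e^{1+\sigma}=3.4883\ldots
\]

\paragraph{Theorem 3:}
For every $\eta>0$ there are constants $B$ and $D_0$ with the following property. Fix any $b>0$, take $g$ sufficiently large with $p_j=1/g$, and then take $n$ sufficiently large. For every oblivious filter with at most $bn$ bits there is a set of $n$ keys with $\Delta\le B$, $|D-D_0|\le\eta$ and
\[
\E[\FPR]\ \ge\ (C^*-\eta)\,e^{-D}\mu^{b}.
\]

Since $B$ does not depend on $b$, for large $b$ these key sets lie in the range where Theorem 1 gives $3.49+o(1)$. The best constant for oblivious filters is therefore between $3.488$ and $3.49$.

The bound holds even though $D$ is essentially known in advance, so it also applies to Theorem 2. For small $F$, the rates $f_j=Fr_j\le Fe^B$ are admissible on these sets, and $\sum_jn_j\ln(1/f_j)=n(\ln(1/F)-D)$. Because $\ln C^*/\ln^22=2.6005\ldots$, the coefficient $2.601$ cannot be replaced by $2.600$ for any oblivious filter.

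The proof starts from the correlation argument used in group testing by M\'ezard and Toninelli \cite{mt} and by Aldridge \cite{aldridge}, which accounts for the factor $\mu^b$. The new step is to draw the group densities from many scales at once and to show that no single bit can serve all scales efficiently (Lemma 4).

\section{Examples}

We apply the results to two families of inputs. Both comparisons are analytical.

\subsection{Example 1: Geometrically Decaying Scores}

This is the setting of \cite[Theorem 1]{ada}. As in that paper, both filters accept all scores above the threshold of the LBF. We therefore let $g$, $n$ and $p_j$ describe only the part below the threshold, where the LBF has expected FPR at least $\mu^{R/n}$.

\paragraph{Corollary 1:}
Let $g\ge2$, $c>1$ and $p_j\ge c\,p_{j+1}$ for all $j<g$. Let $L\ge3$ and $\xi\le1/2$, with $\xi$ as in \eqref{default}. Put $T=\min\{\frac{g-1}2\ln c,\ L-3\}$ and $F=ge^{3-T}\mu^{R/n}$. If $F<1$, then Auto-BF with this $F$ and $K=\lceil\log_2(1/F)\rceil+18$ has $\E[\FPR]\le F$ on every set of $n$ keys with $n_1\le\dots\le n_g$.

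The optimal hash count of the LBF is about $L/\ln2$. When $g$ is at most twice this number, the factor $ge^{3-T}$ is exponentially small in $g$. So for large $n$ the conclusion of \cite{ada} holds for Auto-BF with every $c>1$. By comparison, the condition $c\alpha>1$ requires $c>2$ when the array is at most half full.

\subsection{Example 2: A Burst in an Unknown Group}

Let $p_j=1/g$ and $F=1/(2g)$, and suppose that all $n$ keys fall in one group that is not known in advance.

\paragraph{Corollary 2:}
Auto-BF has $\E[\FPR]\le F$ on all these key sets with $4.4n+O((g+\sqrt n)\log(1/F))$ bits. A conventional filter that is configured in advance, and in which each group uses at most one array, needs at least $n\ln(1/F)/\ln^22$ bits for the same guarantee.

Here the LBF, Ada-BF, the PLBF and the Daisy filter save nothing over a standard Bloom filter, while Auto-BF saves a factor $\Theta(\log(1/F))$.

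\subsection{Discussion: Scope of the Results}

Auto-BF does not improve on a PLBF that has been given the true key counts. Its advantage is that it does without them. It still needs the $p_j$. If the true query probabilities are at most $\lambda p_j$, the FPR bounds grow by a factor of at most $\lambda$. Theorem 3 concerns bit arrays with fixed hash functions, which is the data structure of \cite{ada}. It does not cover compressed filters, or filters that keep extra state during insertion.

\section{Conclusion}

Score-dependent hashing needs no assumption on the keys. With geometrically shrinking hash ranges, one bit array tracks the best hash counts for whichever set is inserted. The asymptotic cost is a factor $3.49$ in FPR, and fixed hash functions cannot achieve $3.488$.

\appendix

\section{Auxiliary Inequalities}

We use two standard facts about independent real random variables \cite{blm}. \emph{McDiarmid's inequality:} if a function of at most $N$ such variables changes by at most one when one variable changes, then it exceeds its mean by $d$ with probability at most $e^{-2d^2/N}$, and likewise for the lower tail. \emph{Harris's inequality:} for events that are non-decreasing in every variable, the probability of their intersection is at least the product of their probabilities.

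We also use the inequality behind the optimal hash count of a Bloom filter:
\begin{equation}\label{basic}
\Lambda\ln\frac1{1-e^{-\Lambda}}\le\ln^22\qquad(\Lambda>0).
\end{equation}
Equality holds only at $\Lambda=\ln2$, and the left side tends to $0$ as $\Lambda\to0$ or $\Lambda\to\infty$. Throughout, $\varphi(v)=(1-e^{-v})/v$.

\paragraph{Lemma 3:}
Let $a=\sqrt2\,e^{-\gamma}=0.794023\ldots$, where $\gamma$ is Euler's constant. Let $\varrho=2\cdot10^{-6}$ and $A=2^{\varrho}ea=2.15838\ldots$. For all $u>0$,
\[
\text{(a)}\ \ \sum_{i\ge0}e^{-2^iu}\ge\log_2\frac au-\varrho,\qquad\qquad
\text{(b)}\ \ \sum_{i\ge0}\varphi(2^iu)\le\log_2\Bigl(1+\frac Au\Bigr).
\]

\paragraph{Lemma 4:}
Fix $s\in(1,1+\sigma)$. For every sufficiently small $\delta>0$ there are probability measures $\pi$ and $w$ on $[0,\delta^{-2}]$ such that $w\le(1+2\delta)\pi$ and, for all $\Lambda,u>0$,
\begin{equation}\label{bit}
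\int\ln\frac{1}{1-e^{-\Lambda-(1-\delta)ue^{-t}}}\,w(dt)\ \le\ \frac{\ln^22}{\Lambda}\int\varphi(ue^{-t})\,\pi(dt).
\end{equation}
Moreover, $s_\delta:=\int t\,dw-\int t\,d\pi$ tends to $s$ as $\delta\to0$.

\paragraph{Proof of Lemma 3:}
The expansion of the sum in (a) is classical \cite{fgd}. We derive it to obtain the explicit error. Let
\[
P(t)=t+\sum_{i\ge0}e^{-2^{t+i}}-\sum_{i\ge1}\bigl(1-e^{-2^{t-i}}\bigr).
\]
This function is smooth, and telescoping gives $P(t+1)=P(t)$. Its mean over $[0,1]$ is
\[
\frac12+\frac1{\ln2}\int_0^\infty\bigl(e^{-v}-\mathbf 1_{v<1}\bigr)\frac{dv}v=\frac12-\frac{\gamma}{\ln2}=\log_2a .
\]
We have $P'(t)=1-\ln2\sum_{i\in\mathbb Z}2^{t+i}e^{-2^{t+i}}$. Hence, for $k\ne0$, the $k$-th Fourier coefficient of $P$ has modulus $|\Gamma(1+2\pi\mathrm ik/\ln2)|/(2\pi|k|)$. By the identity $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh(\pi y)$, these moduli sum to less than $1.6\cdot10^{-6}$. So $|P-\log_2a|\le\varrho$. Since $0\le\sum_{i\ge1}(1-e^{-v/2^i})\le v$, we get
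\[
\log_2\frac av-\varrho\ \le\ \sum_{i\ge0}e^{-2^iv}\ \le\ \log_2\frac av+\varrho+v\qquad(v>0).
\]
The left inequality is (a). Averaging the right inequality over $v\in(0,u)$ gives
\[
\sum_{i\ge0}\varphi(2^iu)\le\log_2(A/u)+u/2 .
\]
On $[0,3/2]$ we have $u/2\le\log_2(1+u/A)$, by concavity and a check at the endpoints. This proves (b) for $u\le3/2$. For larger $u$, use $u\sum_i\varphi(2^iu)\le2-e^{-u}$. The function $u\log_2(1+A/u)$ is increasing. It exceeds $1.9>2-e^{-2}$ at $u=3/2$ and exceeds $2$ at $u=2$. This proves (b) on $[3/2,2]$ and on $[2,\infty)$. \hfill$\square$

\paragraph{Proof of Lemma 4:}
Define
\[
G_\Lambda(v)=\frac{\Lambda}{\ln^22}\ln\frac1{1-e^{-\Lambda-v}}=\frac{\Lambda}{\ln^22}\sum_{m\ge1}\frac{e^{-m(\Lambda+v)}}{m},
\qquad G(v)=G_\Lambda((1-\delta)v).
\]
The series gives $G_\Lambda(v)\le G_\Lambda(0)e^{-v}$, and \eqref{basic} gives $G_\Lambda(0)\le1$. Differentiation gives $0\le-G'\le1/\ln^22<3$. By Jensen's inequality, $\varphi(v)\ge e^{-v/2}$. Thus, for $\delta\le1/4$,
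\begin{equation}\label{point}
G(v)\le G_\Lambda(0)\,e^{-3v/4}\le G_\Lambda(0)\,e^{-v/4}\varphi(v)\le\varphi(v).
\end{equation}

The constant $1+\sigma$ arises as follows. We have $(\varphi(v)-e^{-v})/v=-\varphi'(v)$, which has integral one over $(0,\infty)$. Also $\int_0^\infty(e^{-v}-e^{-mv})\,dv/v=\ln m$. Finally, $G_{\ln2}$ is the average of the functions $e^{-mv}$ with weights $2^{-m}/(m\ln2)$. Therefore
\[
\int_0^\infty\bigl(\varphi-G_{\ln2}\bigr)\frac{dv}v=1+\sigma .
\]
Fix $M>1$ such that the integral over $[1/M,M]$ is larger than $s$. Below, ``small $\delta$'' depends only on $s$ and $M$.

Let $T=\delta^{-2}$, let $X$ be exponential with rate $\delta$, and let $\pi$ be the law of $\min\{X,T\}$. Let $\omega$ be $\pi$ conditioned on $I=[M+5,M+7]$, and put
\[
w=(1+\delta s)\pi-\delta s\,\omega .
\]
Since $\pi(I)=(2-o(1))\delta$ and $s<5/4$, we have $\delta s\,\omega\le\pi$ for small $\delta$. So $w$ is a probability measure, and $w\le(1+2\delta)\pi$. Also $s_\delta=s(1-e^{-\delta T})-\delta s\int t\,d\omega\to s$.

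With all functions evaluated at $v=ue^{-t}$, inequality \eqref{bit} says that $\int G\,dw\le\int\varphi\,d\pi$. Equivalently,
\begin{equation}\label{goal}
\delta s\Bigl(\int G\,d\pi-\int G\,d\omega\Bigr)\le\int(\varphi-G)\,d\pi .
\end{equation}
The integrand on the right is non-negative by \eqref{point}. There are three cases.

\emph{Case 1: $u\le M$.} The left side of \eqref{goal} is at most $\delta s\,(G(0)-G(ue^{-M-5}))\le4\delta ue^{-M-5}$. For $t\in[0,1]$, the density of $\pi$ is at least $\delta/e$, and
\[
\varphi(v)-G(v)\ge e^{-v/2}-e^{-3v/4}\ge\tfrac v4e^{-3v/4}\ge\tfrac u4e^{-M-1}.
\]
So the right side is at least $\delta ue^{-M-2}/4$. This suffices because $e^3>16$.

\emph{Case 2: $u>e^T/M$, or $G_\Lambda(0)\le1/(1+\delta s)$.} Under the first condition, $v\ge1/M$ on the support of $\pi$, and $e^{-1/(4M)}\le1/(1+\delta s)$ for small $\delta$. So under either condition, \eqref{point} gives $(1+\delta s)G\le\varphi$ on that support. This implies \eqref{goal}.

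\emph{Case 3: $M<u\le e^T/M$ and $G_\Lambda(0)>1/(1+\delta s)$.} By the remarks after \eqref{basic}, such $\Lambda$ tend to $\ln2$ as $\delta\to0$. Hence $G\to G_{\ln2}$ uniformly on $[1/M,M]$, and uniformly over such $\Lambda$. The values $v\in[1/M,M]$ correspond to points $t\in[0,T]$, where $\pi$ has density $\delta(v/u)^\delta$. So the right side of \eqref{goal} is at least
\[
\delta u^{-\delta}M^{-\delta}\int_{1/M}^M(\varphi-G)\frac{dv}v .
\]
On the other hand,
\[
\int G\,d\pi\le\int_0^\infty\delta e^{-\delta t}\exp\bigl(-(1-\delta)ue^{-t}\bigr)dt\le u^{-\delta}(1-\delta)^{-\delta}\,\Gamma(1+\delta).
\]
Divide \eqref{goal} by $\delta u^{-\delta}$. The resulting bounds do not involve $u$. As $\delta\to0$, the upper bound on the left side tends to $s$, and the lower bound on the right side tends to a number larger than $s$. So \eqref{goal} holds for small $\delta$. \hfill$\square$

\section{Proof of the Statements}

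\paragraph{Proof of Lemma 1:}
Let array $t$ have $R_t$ bits, let group $j$ use $K_{j,t}$ hash functions in it, and put $\Lambda_t=\sum_jn_jK_{j,t}/R_t$. The expected fraction of ones in this array is at least $1-e^{-\Lambda_t}$. Independence of the arrays and Jensen's inequality give $f_j\ge\prod_t(1-e^{-\Lambda_t})^{K_{j,t}}$. By \eqref{basic},
\[
\sum_jn_j\ln\frac1{f_j}\le\sum_{t:\Lambda_t>0}R_t\Lambda_t\ln\frac1{1-e^{-\Lambda_t}}\le R\ln^22 .
\]
If $|S|=n$, a second use of Jensen's inequality gives
\[
\sum_jp_jf_j\ge\sum_j\frac{n_j}n\cdot\frac{f_j}{r_j}\ge\exp\Bigl(\sum_j\frac{n_j}n\ln\frac{f_j}{r_j}\Bigr)\ge e^{-L-D}. \tag*{$\square$}
\]

\paragraph{Proof of Lemma 2:}
Put $u_j=\kappa Fr_j$, so that $n_j/m_{j,i}=2^iu_j$. Call a label \emph{occupied} if some key has it. A given label of group $j$ and level $i$ is unoccupied with probability
\begin{equation}\label{empty}
(1-1/M_{j,i})^{n_j}\ge e^{-n_j/(M_{j,i}-1)}\ge e^{-2^iu_j}.
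\end{equation}

\emph{Step 1: the fraction of ones.} Let $V$ be the number of occupied labels. We use \eqref{empty}, the bound $M_{j,i}\le m_{j,i}+2$, Lemma 3(b) and $A/\kappa<3.489$ to get
\[
\E[V]\le\sum_jn_j\sum_{i<K}\varphi(2^iu_j)+2gK\le\frac{W(S)}{\ln2}+2gK .
\]
Let $d=K\sqrt n$. The variable $V$ depends on at most $nK$ independent hash values, and each changes it by at most one. So, except with probability $e^{-2K}$,
\[
V\le\E[V]+d\le(1-\theta)(R-1)\ln2-2d,
\]
where the second inequality follows from \eqref{load}. Condition on labels for which this holds. The expected number of zeros in the array is then
\[
R(1-1/R)^V\ge Re^{-V/(R-1)}\ge R\,2^{\theta-1}(1+2d/R)\ge R\,2^{\theta-1}+d .
\]
Apply McDiarmid's inequality again, now to the $V\le nK$ values of $h$ on the occupied labels. Except with total probability $2e^{-2K}$, the fraction $\alpha$ of ones satisfies
\[
\alpha\le1-2^{\theta-1}\le2^{-1-\theta}.
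\]
Put $q=1-2^{-1-\theta}\in[1/2,3/4]$.

\emph{Step 2: one query.} Fix a non-key $x$ in group $j$, and let $J$ be the number of its unoccupied labels. Condition on all the $v_i$ and on the values of $h$ at the occupied labels. This fixes the array and $J$. The $J$ remaining positions of $x$ are still independent and uniform, so $x$ is accepted with probability $\alpha^J$. The levels contribute independently to $J$. By Step 1 and \eqref{empty},
\begin{equation}\label{query}
\Pr[x\text{ is accepted}]\le\E\bigl[(1-q)^J\bigr]+2e^{-2K}\le\prod_{i<K}\bigl(1-qe^{-2^iu_j}\bigr)+2e^{-2K}.
\end{equation}

\emph{Step 3: the product.} Replacing $u_j$ by $u=\kappa F(r_j+10^{-4})$ can only increase the product. Since $2^Ku>16$, the factors with $i\ge K$ have product at least $1-10^{-6}$. Let $\sigma(q)=\sum_{m\ge1}q^m(\log_2m)/m$. Expanding the logarithm and using Lemma 3(a),
\[
-\sum_{i\ge0}\ln\bigl(1-qe^{-2^iu}\bigr)=\sum_{m\ge1}\frac{q^m}m\sum_{i\ge0}e^{-2^imu}\ge(1+\theta)\ln\frac{a}{2^{\varrho}u}-\sigma(q).
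\]
At $\theta=0$ we have $\sigma(q)=\sigma$. From $\log_2m\le m-1$ we get $\frac{d}{d\theta}\sigma(q)\le\frac{q\ln2}{1-q}\le3\ln2$, and so $e^{\sigma(q)}\le8^\theta e^\sigma$. The infinite product is therefore at most $y_j(8y_j)^\theta$, where
\[
y_j=\frac{2^\varrho e^\sigma u}a\le0.99985\,F(r_j+10^{-4})\le Fr^* .
\]
Here we used $2^\varrho e^\sigma/a<1.61623$.

Now average \eqref{query} with weights $p_j$. We have $\sum_jp_jr_j\le1$ and $2e^{-2K}\le10^{-5}F^2\le10^{-5}F(8Fr^*)^\theta$. Hence
\[
\E[\FPR]\le\Bigl(\frac{0.99985\cdot1.0001}{1-10^{-6}}+10^{-5}\Bigr)F(8Fr^*)^\theta\le F(8Fr^*)^\theta. \tag*{$\square$}
\]

\paragraph{Proof of Theorem 1:}
We have $e^{-L}\le F<1$, so the default values are admissible. Let $\epsilon=\ln(3.49/3.489)>2\cdot10^{-4}$, so that $\ln(3.489/F)=L-\xi-\epsilon$. Condition \eqref{load} reads $W(S)/n+\xi\le(1-\theta)L$.

Suppose first that $\Delta\le L-10$. Then $Fr_j/3.489\le1.001e^{-9}<\epsilon$ for all $j$, and
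\[
\frac{W(S)}n=\ln\frac{3.489}F-D+\sum_j\frac{n_j}n\ln\Bigl(1+\frac{Fr_j}{3.489}\Bigr)\le L-\xi-D .
\]
So Lemma 2 applies with $\theta=D/L\in[0,1]$. Since $8Fr^*\le e^{\Delta+5-L}$, it gives $\E[\FPR]\le F\exp\bigl(-D(1-(\Delta+5)/L)\bigr)$, which implies the claim.

Suppose next that $\Delta>L-10$. By concavity of the logarithm and $F/3.489<\epsilon$,
\[
W(S)/n\le\ln(1+3.489/F)\le L-\xi .
\]
Lemma 2 with $\theta=0$ gives $\E[\FPR]\le F$, which is the claim in this case.

The comparison with conventional filters follows from Lemma 1 and $[z]_+\ge z$. \hfill$\square$

\paragraph{Proof of Theorem 2:}
Write $C=3.489$. For a non-empty group, the inequality $\ln z\le z-1$ gives
\[
\ln\Bigl(1+\frac C{Fr_j}\Bigr)=\ln\frac C{f_j}+\ln\Bigl(\frac{f_j}{Fr_j}+\frac{f_j}C\Bigr)\le\ln\frac1{f_j}+(\ln C-1)+\frac{f_j}{Fr_j}+\frac{f_j}C .
\]
Multiply by $n_j$ and sum. We have $\sum_jn_jf_j/(Fr_j)\le(n/F)\sum_jp_jf_j\le n$. Since $\ln C>1$ and $|S|\le n$, it follows that
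\begin{equation}\label{compare}
W(S)\le\sum_jn_j\ln\frac1{f_j}+n\ln C+\frac1C\sum_jn_jf_j .
\end{equation}
Now $\ln C/\ln^22<2.601$, $1/(C\ln^22)<0.597$ and $3/\ln^22<7$. So \eqref{load} holds with $\theta=0$, and Lemma 2 gives the first claim. For the second, let $f_j$ be the group rates of the conventional filter and apply Lemma 1. \hfill$\square$

\paragraph{Proof of Theorem 3:}
Take $s$ close to $1+\sigma$ and then $\delta\le1/4$ small, both depending only on $\eta$. Let $\pi$, $w$ and $s_\delta$ be as in Lemma 4. Put
\[
B_0=\delta^{-2}+\ln(1/\delta),\qquad \rho(t)=e^{B_0-t},\qquad D_0=B_0-\int t\,d\pi,\qquad B=B_0+1 .
\]
Then $\rho(t)\ge1/\delta$ on the support of $\pi$. In this proof let $L=b\ln^22$, $\zeta=\delta/(L+1)$ and $z=(1-\zeta)n/g$.

\emph{Step 1: a random key set.} The groups are treated independently. Group $j$ draws a type $t$ from the measure $\pi(dt)/\rho(t)$, whose total mass is at most $\delta$, and sets $\rho_j=\rho(t)$. With the remaining probability it sets $\rho_j=0$. It then receives a Poisson number of keys, with mean $z\rho_j$, drawn independently from $Q_j$. Call the resulting set $S_0$. Note that $\E[\rho_j]=1$ and $\E[\rho_j\ln\rho_j]=D_0$.

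\emph{Step 2: one bit.} Fix the map $H$ and put $a_{ij}=z\,Q_j\{x:i\in H(x)\}$. Group $j$ sets bit $i$ with probability
\[
\psi_{ij}=\int\bigl(1-e^{-\rho(t)a_{ij}}\bigr)\frac{\pi(dt)}{\rho(t)}=a_{ij}\int\varphi(\rho(t)a_{ij})\,\pi(dt)\le a_{ij}.
\]
Let $\Lambda_i=\sum_j\psi_{ij}$. Bits with $\Lambda_i=0$ are almost surely never probed, and we discard them. Given that group $j$ has type $t$, bit $i$ is zero with probability
\[
e^{-\rho(t)a_{ij}}\prod_{l\ne j}(1-\psi_{il})\le e^{-\Lambda_i-(\rho(t)-1)a_{ij}}\le e^{-\Lambda_i-(1-\delta)\rho(t)a_{ij}} .
\]
Define $\ell_{ij}(t)=-\ln\bigl(1-e^{-\Lambda_i-(1-\delta)\rho(t)a_{ij}}\bigr)$. Lemma 4, with $u=e^{B_0}a_{ij}$, gives for every bit $i$
\begin{equation}\label{perbit}
\sum_ja_{ij}\int\ell_{ij}\,dw\le\frac{\ln^22}{\Lambda_i}\sum_j\psi_{ij}=\ln^22 .
\end{equation}

\emph{Step 3: one query.} For each group $l$ and each $U\subseteq[R]$, take an independent standard exponential variable $X_{l,U}$. The array of $S_0$ can be generated by setting the bits of $U$ whenever $X_{l,U}<z\rho_lQ_l\{x:H(x)=U\}$. Given the type of group $j$, every bit is thus a non-decreasing function of the independent variables $\rho_l$ ($l\ne j$) and $-X_{l,U}$.

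Let $f_j(t)$ be the probability that a query from $Q_j$ is accepted, given that group $j$ has type $t$. By Harris's inequality and then Jensen's inequality,
\[
f_j(t)\ge\int\exp\Bigl(-\sum_{i\in H(x)}\ell_{ij}(t)\Bigr)Q_j(dx)\ge\exp\Bigl(-\frac1z\sum_ia_{ij}\ell_{ij}(t)\Bigr).
\]
We count only the false positives in groups with $\rho_j>0$. Using $w\le(1+2\delta)\pi$, Jensen's inequality and \eqref{perbit},
\begin{align*}
\E_{S_0}[\FPR]&\ge\frac1g\sum_j\int\frac{f_j(t)}{\rho(t)}\,\pi(dt)\ \ge\ \frac1{1+2\delta}\cdot\frac1g\sum_j\int\frac{f_j(t)}{\rho(t)}\,w(dt)\\
&\ge\frac1{1+2\delta}\exp\Bigl(\int t\,dw-B_0-\frac{R\ln^22}{gz}\Bigr)\ \ge\ \frac{e^{s_\delta-\delta}}{1+2\delta}\,e^{-D_0-L}.
\end{align*}
The last step uses $R\ln^22/(gz)\le L/(1-\zeta)\le L+\delta$. The bound holds for each fixed $H$, and so also for random $H$.

\emph{Step 4: exactly $n$ keys.} Let $\bar\rho=\frac1g\sum_j\rho_j$. By the law of large numbers, with probability tending to one as $g\to\infty$,
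\[
|\bar\rho-1|\le\zeta\qquad\text{and}\qquad\Bigl|\frac1g\sum_j\frac{\rho_j}{\bar\rho}\ln\frac{\rho_j}{\bar\rho}-D_0\Bigr|\le\frac\delta2 .
\]
On this event, round the numbers $n\rho_j/(g\bar\rho)$ up or down to integers $n_j$ with sum $n$. The Poisson mean $z\rho_j$ is at most $(1-\zeta^2)\,n\rho_j/(g\bar\rho)$, and every non-zero $\rho_j$ is at least one. By Chebyshev's inequality, for fixed $g$ and $n\to\infty$, the set $S_0$ has at most $n_j$ keys in every group $j$ with probability tending to one, uniformly on this event.

When this happens, add keys to obtain a set $S\supseteq S_0$ with counts exactly $n_j$, chosen independently of $H$. Its ratios satisfy $|r_j-\rho_j/\bar\rho|\le g/n$. So for large $n$ it has $\Delta\le B$ and $|D-D_0|\le\delta$. Adding keys cannot lower the FPR, because a query almost surely differs from all keys.

Choose $g$, and then $n$, so that this construction fails with probability at most $\delta e^{-D_0-L}$. These choices do not depend on the filter. Since the FPR is at most one, Step 3 shows that one of the sets $S$ has
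\[
\E[\FPR]\ge\Bigl(\frac{e^{s_\delta-\delta}}{1+2\delta}-\delta\Bigr)e^{-\delta}\,e^{-D}\mu^b .
\]
The coefficient tends to $e^s$ as $\delta\to0$, and $e^s$ tends to $C^*$ as $s\to1+\sigma$. \hfill$\square$

\paragraph{Proof of Corollary 1:}
Let $f_j=\exp\bigl(3-L+\frac{2T}{g-1}(j-\frac{g+1}2)\bigr)$. These rates are at most one because $T\le L-3$. We have $f_j\le e^{3-L-T}c^{\,j-1}$ and $p_j\le c^{1-j}$, so $\sum_jp_jf_j\le F$. Since $n_j$ is non-decreasing, $\sum_jn_j(j-\frac{g+1}2)\ge0$, and hence $\sum_jn_j\ln(1/f_j)\le n(L-3)$. By \eqref{compare}, $W(S)\le n(L-1.4)$.

Since $F\ge e^{-2L}$, the number of levels is at most twice the default in \eqref{default}. The last term of \eqref{load} is therefore at most $2\xi n\le n$, and Lemma 2 applies with $\theta=0$. \hfill$\square$

\paragraph{Proof of Corollary 2:}
The non-empty group has $Fr_j=1/2$. So $W(S)=n\ln7.978<4.4\,n\ln^22$, and Lemma 2 with $\theta=0$ gives the first claim.

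For the second claim, every group must probe some array, since otherwise the FPR is at least $1/g>F$. Suppose that array $t$ has $R_t$ bits and serves $g_t\ge1$ groups. Put the keys in the one of these groups with the largest hash count $k$. As in the proof of Lemma 1, each of the $g_t$ groups then has expected FPR at least $(1-e^{-nk/R_t})^k\ge\mu^{R_t/n}$. Thus $(g_t/g)\mu^{R_t/n}\le1/(2g)$, that is, $R_t\ln^22\ge n\ln(2g_t)$. A product of numbers that are all at least two is at least their sum. Hence
\[
R\ln^22\ge n\ln\prod_t(2g_t)\ge n\ln(2g)=n\ln(1/F). \tag*{$\square$}
\]

\end{document}
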